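# Lightest-First Switching in Multi-channel WLANs: Throughput Optimality for Large Windows and Diffuse Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—A channel switching policy can move a backlogged node but cannot stop it from contending. We determine the cost of this constraint in a WLAN with $N$ queues and $K\ge2$ channels of possibly different speeds. The model has Poisson arrivals, exponential service and a fixed backoff window $W$, and it makes no mean-field approximation. We give $N$ explicit inequalities that are necessary for stability under any switching policy. Call a load diffuse if no group of nodes needs more than it could obtain on channels running at peak throughput. For diffuse loads and large $W$, the inequalities are also sufficient up to a factor $1-O(W^{-1/4})$, uniformly in $N$. They are attained by a centralized policy that gives priority to the lightest nodes and sends all excess contenders to the slowest channel. For equal arrival rates we find the optimal throughput explicitly in the large-window limit. Once there are more nodes than are needed to bring every channel to its peak, this throughput strictly exceeds the best saturation throughput, and neither load balancing nor MaxWeight attains it. The results also hold for exact slotted Aloha on identical channels.**

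## I. Introduction

In a random access network, the rate of a node depends on how many others contend on its channel. Wang and Liu [1] asked which channel switching policy exploits this dependence best, in the sense of having the largest stability region. They considered unbiased policies, which give every node the same channel occupancy distribution and ignore whether queues are empty. In a linearized mean-field model with large windows and identical channels, they showed that balancing the load is optimal in this class. They left open both biased policies and asymmetric channels.

One might expect MaxWeight scheduling [2] to settle the unrestricted problem. Its optimality, however, relies on the scheduler being able to leave a backlogged queue inactive. A switching policy does not control medium access, so it can silence a node only by emptying its queue.

A small example shows the effect. Take three nodes and two channels. A backlogged node is served at rate 1 if no other backlogged node shares its channel, and at rate 0 otherwise. When all three are backlogged, the total rate is at most 1. Yet each node can carry any rate below $1/2$. Let nodes 1 and 2 share the first channel, with node 2 moving to the second channel while node 1 is backlogged. Node 3 then has the second channel to itself whenever node 1 is empty, which is more than half of the time. Favoring some queues removes their interference from the others.

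This paper determines how far that effect can be taken. Our contributions are as follows.

- We derive $N$ inequalities that every stabilizable arrival vector satisfies, for every window size and every policy (Theorem 1).
- For large windows and diffuse loads, we show that a *lightest-first* policy attains these inequalities up to a vanishing factor, uniformly in $N$ (Theorem 2). The channels may have different speeds. For identical channels the policy is a fixed priority rule that needs only the ranking of the arrival rates.
- For equal arrival rates, we compute the optimal throughput in the large-window limit at every population size (Corollary 1). Above an explicit population threshold, load balancing and MaxWeight are strictly suboptimal (Proposition 1).
- We prove the same statements for slotted Aloha on identical channels with Bernoulli arrivals, where no approximation of the service process is involved (Theorem 3).

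Stability under a *given* allocation of service has been studied extensively. Rao and Ephremides [3], Szpankowski [4], and Borst, Jonckheere and Leskelä [5] obtain criteria by saturating some of the queues, an idea we also use. Their sharp criteria rely on monotonicity and involve stationary laws that are generally unknown. Bordenave, McDonald and Proutiere [6] found the asymptotic stability region of single-channel Aloha and CSMA through a mean-field limit. For multiple channels, Cohen and Leshem [7] study channel selection by saturated users, and Bonald and Feuillet [8] study collision-free CSMA at the flow level. MaxWeight is also known to fail, for a different reason, when flows arrive and depart [9]. We know of no earlier determination of the optimum over all switching policies when backlogged nodes must contend.

Section II introduces the model. Section III proves the bound and defines the policy, and Section IV proves its stability. Section V treats equal arrival rates, and Section VI treats slotted Aloha.

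## II. System Model and Preliminaries

There are $N$ nodes, indexed by $\mathcal N=\{1,\dots,N\}$, and $K\ge2$ channels. Node $i$ has an infinite buffer holding $Q_i(t)$ packets, and $B=\{i:Q_i>0\}$ is the set of backlogged nodes. For a vector $a$ and a set $J$ we write $a(J)=\sum_{i\in J}a_i$. A *prefix* is a set $\{1,\dots,n\}$, possibly empty. We make three assumptions.

- **(A1)** Arrivals are independent Poisson processes with rates $0<\lambda_1\le\dots\le\lambda_N$.
- **(A2)** Every node is on exactly one channel. Switching is instantaneous and may occur at any time.
- **(A3)** If $n$ backlogged nodes are on channel $k$, each completes packets at the exponential rate
$$\mu_k(n)=\frac{p(1-p)^{n-1}}{\sigma(1-p)^n+T_k\,(1-(1-p)^n)}.$$

Here $p=2/(W+1)\in(0,1)$ is the attempt probability and $\sigma$ is the length of an idle slot. A success or a collision on channel $k$ lasts $T_k$, where $0<\sigma\le T_1\le\dots\le T_K$. Thus $\mu_k(n)$ is the per-node throughput of $n$ contenders in Bianchi's model with one backoff stage [10]. The queues remain coupled through the actual numbers of contenders.

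*Definition 1:* A *policy* chooses, as a possibly randomized function of the entire past, an assignment of nodes to channels or a time-sharing mixture of assignments. We write $r_i$ for the resulting service rate of node $i$.

A mixture that depends only on the current state can be realized exactly by redrawing the assignment at each step of the uniformized chain.

*Definition 2:* A policy *stabilizes* $\boldsymbol\lambda$ if the laws of $Q(t)$, $t\ge0$, are tight. The *optimal stability region* $\Lambda$ is the set of vectors stabilized by some policy.

Put $w=-\ln(1-p)$, so that $w\sim2/W$ for large $W$. Then $\mu_k(n)=(e^w-1)\phi_k(nw)$, with $\phi_k$ as below. We rescale time by $\kappa=(e^w-1)/w=1+O(w)$ and work from now on with
$$\mu_k(n)=w\,\phi_k(nw),\qquad \phi_k(x)=\frac1{\sigma+T_k(e^x-1)}.$$
We call $nw$ the *mass* of $n$ nodes. For $u\ge0$ define
$$h_k(u)=\max_{x\ge0}\,(x-u)\,\phi_k(x).$$
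This bounds the throughput that channel $k$ can give to other nodes while it hosts a backlogged mass $u$. Let $\xi_k(u)$ be the maximizer. The peak of channel $k$ is described by its mass $x_k$, its rate per unit mass $s_k$, and its throughput $c_k$:
$$x_k=\xi_k(0),\qquad s_k=\phi_k(x_k),\qquad c_k=x_ks_k .$$
The slowest channel plays a special role, so we write
$$\phi=\phi_K,\quad h=h_K,\quad \Gamma=\phi^{-1},\quad C=\sum_{k<K}c_k,\quad M=\sum_{k<K}x_k,\quad X=M+x_K.$$

*Lemma 1:*

1. The function $(x-u)\phi_k(x)$ increases up to its unique maximizer and then decreases. Each $h_k$ is decreasing and strictly convex, with $h_k'(0)=-s_k$. Moreover $0<x_k\le1$ and $s_1\ge\dots\ge s_K$.
2. $\sum_kh_k(u_k)\le C+h(\sum_ku_k)$, with strict inequality if two of the $u_k$ are positive.
3. For $0<\beta\le s_K$, we have $\min_{u\ge0}\{h(u)+\beta u\}=\beta\Gamma(\beta)$ and $-\beta\Gamma'(\beta)\ge x_K$.
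4. $\phi(x)\ge e^{-x}/T_K$ and $h(u)\le e^{-u}/\sigma$.

*Proof:* See Appendix A. ∎

Throughout, $K$, $\sigma$ and the $T_k$ are fixed. Constants in $O(\cdot)$, and the meaning of "small $w$", depend only on them.

## III. The Optimal Stability Region

### A. A bound for all policies

*Theorem 1:* For every $w>0$ and every $N$, each $\boldsymbol\lambda\in\Lambda$ satisfies
$$\lambda_1+\dots+\lambda_{N-j}\ \le\ C+h(jw),\qquad j=0,1,\dots,N-1.\tag{1}$$
If one of these inequalities fails, the total backlog grows linearly almost surely under every policy.

*Proof:* Suppose that (1) fails at $j$, and put $n=N-j$. Let $S$ be any set of $n$ nodes. Then $\lambda(S)>C+h(jw)$.

Suppose that all nodes outside $S$ are backlogged, with $j_k$ of them on channel $k$. By Lemma 1(2),
$$r(S)\le\sum_kh_k(j_kw)\le C+h(jw).$$
Let $V_S=e^{-\alpha Q(S)}$. Its drift is
$$V_S\,[\lambda(S)(e^{-\alpha}-1)+r(S)(e^\alpha-1)].$$
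For small $\alpha>0$ there are therefore $\gamma,\gamma'>0$ such that the drift is at most $-2\gamma V_S$ when all nodes outside $S$ are backlogged, and at most $\gamma'V_S$ always.

Let $\Phi=\min_{|S|=n}Q(S)$ and $V=\sum_{|S|=n}V_S$, so that $e^{-\alpha\Phi}\le V\le2^Ne^{-\alpha\Phi}$. If a node outside $S$ is empty, exchanging it with the longest queue in $S$ shows that $Q(S)\ge\Phi+\Phi/n$. Hence the drift of $V$ is at most
$$-2\gamma V+(2\gamma+\gamma')2^Ne^{-\alpha\Phi/n}V.$$
This is at most $-\gamma V$ when $\Phi\ge b$, for a suitable integer $b$. So $e^{\gamma t}V$, stopped when $\Phi$ reaches $b$, is a nonnegative supermartingale.

Choose $b'$ with $2^Ne^{-\alpha b'}\le e^{-\alpha b}/2$. Starting from $\Phi\ge b'$, the level $b$ is never reached with probability at least $1/2$. On that event $e^{\gamma t}V$ is almost surely bounded, so $\Phi$ grows linearly.

Whatever the past, the next unit of time contains no departure and at least $b'$ arrivals at every node with probability bounded away from zero. Attempts to escape are therefore repeated until one succeeds. ∎

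### B. The lightest-first policy

Let $P$ be the concave piecewise linear function with $P(0)=0$ that has slopes $s_1,\dots,s_{K-1}$ on consecutive intervals of lengths $x_1,\dots,x_{K-1}$, and slope $s_K$ thereafter. For $z\le X$, the value $P(z)$ is the throughput of the best-placed mass $z$ when every channel is at its peak. In particular $P(X)=C+c_K$.

*Definition 3:* The vector $\boldsymbol\lambda$ is *diffuse* if $\lambda(J)\le P(w|J|)$ for all $J\subseteq\mathcal N$.

*Remark 1:* For identical channels this says that $\lambda_i\le ws_1$ for all $i$: no node needs more than it would receive on a channel at its peak. For general channels, concavity of $P$ shows that a vector with total at most $C+c_K$ is diffuse if no node generates more than a fraction $w/X$ of the traffic.

We use two facts about polymatroids, due to Edmonds [11]. Let $f$ be nondecreasing and concave with $f(0)=0$, and let $\mathcal P=\{r\ge0:r(J)\le f(|J|)\text{ for all }J\}$.

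- **(F1)** Every point of $\mathcal P$ is dominated by a convex combination of permutations of the vector $(f(l)-f(l-1))_{l}$.
- **(F2)** For any $\nu\ge0$, all maximal points of $\{r\in\mathcal P:r\le\nu\}$ have the same coordinate sum.

*Lemma 2:* If $\boldsymbol\lambda$ is diffuse and $\lambda(\mathcal N)\le C+c_K$, there are $z_{ik}\ge0$ with
$$\sum_kz_{ik}\le w,\qquad\sum_iz_{ik}\le x_k,\qquad\sum_kz_{ik}s_k=\lambda_i.$$

*Proof:* The nonnegative vectors that have such a representation form a convex set that is closed under decreasing coordinates. By (F1) with $f(l)=P(\min\{lw,X\})$, it suffices to represent the increments of $f$. Cut $[0,X]$ into consecutive segments of lengths $x_1,\dots,x_K$, and let $z_{lk}$ be the length of the overlap of $[(l-1)w,lw]$ with the $k$th segment. ∎

Now fix a diffuse $\boldsymbol\lambda$ satisfying (1). Lemma 2 applies by the case $j=0$. Set
$$q_{ik}=\frac{z_{ik}}{\sum_lz_{il}},\qquad v_i=\sum_kq_{ik}s_k\in[s_K,s_1],\qquad e_\beta(S)=\sum_{i\in S}\lambda_i\Big(1-\frac\beta{v_i}\Big).$$
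The *target rate* of node $i$ is $wv_i$. Since $\lambda_i/v_i=\sum_kz_{ik}$, we have
$$\lambda_i\le wv_i,\qquad\sum_i\frac{\lambda_i}{v_i}\le X,\qquad e_{s_K}(\mathcal N)=\sum_{i,k}z_{ik}(s_k-s_K)\le C-s_KM.\tag{2}$$

Give each channel $k<K$ a number $n_k=\lfloor x_k/w\rfloor$ of *seats*, and let $n_*=\sum_{k<K}n_k$. A *seating* lists the backlogged nodes in some order, fills the seats of channels $1,\dots,K-1$ in turn, and sends all remaining nodes to channel $K$. A node seated on channel $k$ gets rate at least $ws_k$. A node on channel $K$ gets rate at least $w\beta(B)$, where
$$\beta(B)=\phi\big(\max\{w(|B|-n_*),\,x_K\}\big)\le s_K.$$

For $0\le\beta\le s_K$, form a list with $n_k$ copies of $ws_k$ for each $k<K$ and infinitely many copies of $w\beta$. Let $R_\beta(n)$ be the sum of its $n$ largest entries. A set $D$ is *$\beta$-feasible* if $w\,v(J)\le R_\beta(|J|)$ for all $J\subseteq D$.

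*Definition 4:* The *lightest-first* policy goes through $B$ in increasing order of index. It reserves for each node the largest rate $\bar r_i\le wv_i$ that keeps $\bar r(J)\le R_{\beta(B)}(|J|)$ for all $J$. It then uses a mixture of seatings whose rates dominate $\bar r$, which exists by (F1).

The policy observes only which queues are empty. For identical channels all $v_i$ are equal, and it becomes a deterministic rule: *seat the $n_*$ lightest backlogged nodes and send everyone else to the last channel.*

We need two properties of the policy.

- **(P1)** $r_i\ge w\beta(B)$ for all $i\in B$.
- **(P2)** If $\beta\le\beta(B)$, $S$ is a prefix, and $D\subseteq B\cap S$ is $\beta$-feasible, then $\sum_{i\in B\cap S}\min\{r_i,wv_i\}\ge w\,v(D)$.

The first holds in every seating. For the second, the restriction of $\bar r$ to $B\cap S$ is maximal among the feasible vectors bounded by the targets. The vector of targets on $D$ extends to another such maximal vector, and (F2) applies.

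*Theorem 2:* There is $w_0>0$, depending only on $K,\sigma,T_1,\dots,T_K$, with the following property. For every $w\le w_0$, every $N$, and every diffuse $\boldsymbol\lambda$ satisfying (1), the lightest-first policy makes $Q$ positive recurrent at the arrival rates $(1-w^{1/4})\boldsymbol\lambda$.

Together, the two theorems give our main conclusion. *For large windows, if any policy stabilizes a diffuse vector $\boldsymbol\lambda$, then lightest-first stabilizes $(1-w^{1/4})\boldsymbol\lambda$.*

## IV. Stability of the Lightest-First Policy

The proof improves a bound on the congestion of the last channel in small steps. A bound on that congestion guarantees certain service rates. These rates force $B$ into a random set with independent memberships, and the size of that set gives a better bound on the congestion.

Throughout this section $w$ is small, the arrival rates are $(1-\varepsilon)\boldsymbol\lambda$, and
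$$\varepsilon=w^{1/4},\qquad G_0=\ln(1/w)+2,\qquad\eta_*=\exp(-w^{-2/5}).$$
The system starts empty. We write $\pi$ and $\mathbb E$ for probability and expectation at a time chosen uniformly in $[0,H]$. None of our bounds depends on the horizon $H$.

### A. Comparison with independent queues

The next lemma counts discrepancies under a coupling, a device familiar from interacting particle systems [12]. It assumes neither stability nor monotonicity of the policy.

*Lemma 3:* Let $\nu_i\ge0$ and $\rho_i=\min\{1,(1-\varepsilon)\lambda_i/\nu_i\}$, with $\rho_i=1$ if $\nu_i=0$. Then $B$ can be coupled with a set $\tilde B$ that contains each $i$ independently with probability $\rho_i$, in such a way that
$$\mathbb E\sum_{i\in B}\min\{r_i,\nu_i\}\ \le\ \mathbb E\,\nu(B\cap\tilde B).\tag{3}$$

*Proof:* Nodes with $\rho_i=1$ always belong to $\tilde B$, and their terms satisfy (3) trivially.

For each other node, let $\tilde Q_i$ be an $M/M/1$ queue with the same arrivals and its own service clock of rate $\nu_i$. Start these queues independently in stationarity, and put $i\in\tilde B$ when $\tilde Q_i>0$. At a tick of the clock, let a backlogged node $i$ complete a packet with probability $\min\{r_i,\nu_i\}/\nu_i$. Let it complete further packets at rate $(r_i-\nu_i)^+$. This gives $Q$ its correct law.

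Consider $\Delta_i=(Q_i-\tilde Q_i)^+$. Arrivals do not change it, and it has zero drift when $Q_i=0$. If both queues are nonempty, it increases at rate at most $\nu_i-\min\{r_i,\nu_i\}$. If $Q_i>0=\tilde Q_i$, it decreases at rate $r_i$. Its drift is thus at most
$$1_{\{i\in B\}}\big(\nu_i1_{\{i\in\tilde B\}}-\min\{r_i,\nu_i\}\big).$$
Since $\Delta_i(0)=0\le\Delta_i(H)$, this expression has nonnegative mean under $\pi$. Summing over $i$ gives (3). ∎

Given a level $\beta$ and a prefix $S$, we apply Lemma 3 with
$$\nu_i=wv_i\ \ (i\in S),\qquad \nu_i=w\beta\ \ (i\notin S).$$
We write $y(\beta,S)=w\sum_i\rho_i$ for the expected mass of $\tilde B$.

*Lemma 4:* Let $\beta=0$ or $\phi(G_0)\le\beta\le s_K$. Let $S$ be a prefix with
$$(1-\varepsilon)e_\beta(S)\le(1-\varepsilon/2)(C-\beta M),\qquad y:=y(\beta,S)\le M+G_0.$$
If $\pi(\beta(B)<\beta)\le\eta$, then with $\pi$-probability at least $1-w^{-3}(\eta+\eta_*)$,
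$$\beta(B)\ge\beta,\qquad B\cap S\text{ is }\beta\text{-feasible},\qquad w|B|\le y+\varepsilon M/4.$$

*Proof:* Call $\tilde B$ *typical* if
$$\begin{aligned}
w\sum_{i\in\tilde B\cap S}q_{ik}&\le x_k-2w\quad(k<K),&&\text{(a)}\\
w\sum_{i\in\tilde B\cap S}(v_i-\beta)&\le C-\beta M-Kw(s_1-\beta),&&\text{(b)}\\
w|\tilde B|&\le y+\varepsilon M/4.&&\text{(c)}
\end{aligned}$$
The left side of (a) has mean at most $(1-\varepsilon)x_k$. Those of (b) and (c) have means $(1-\varepsilon)e_\beta(S)$ and $y$. If $\beta=s_1$, both sides of (b) vanish. Otherwise divide (b) by $s_1-\beta$ and note that $(C-\beta M)/(s_1-\beta)\in[x_1,M]$.

Each condition then concerns a sum of independent terms in $[0,w]$ with mean at most $Y:=M+G_0$. Each allows a deviation of at least a constant times $\varepsilon$. By Bernstein's inequality,
$$\pi(\tilde B\text{ is not typical})\le(K+1)\exp\big(-\Omega(\varepsilon^2/(wY))\big)\le\eta_*^2.$$

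We claim that if $\tilde B$ is typical, then $\tilde B\cap S$ remains $\beta$-feasible after any one node is added. Let $J$ be a subset of the enlarged set.

- Suppose $|J|\le n_*$. By (a), the numbers $\sum_{i\in J}q_{ik}$ are at most $n_k$ for $k<K$. Their sum over all $k$ is $|J|$. Hence $w\,v(J)\le R_{s_K}(|J|)=R_\beta(|J|)$.
- Suppose $|J|>n_*$. Since all $v_i\ge\beta$, (b) gives
$$w\sum_{i\in J}(v_i-\beta)\le\sum_{k<K}(x_k-w)(s_k-\beta)\le R_\beta(|J|)-w\beta|J|.$$

This proves the claim.

Let $\mathcal G$ be the event that $\beta(B)\ge\beta$ and $\tilde B$ is typical, and put
$$Z=\sum_{i\in B}\min\{r_i,\nu_i\}-\nu(B\cap\tilde B).$$
On $\mathcal G$, (P1) shows that the nodes outside $S$ contribute $w\beta\,|B\setminus(S\cup\tilde B)|$ to $Z$. If $\beta=0$, all of those nodes lie in $\tilde B$. By (P2) and the claim, the nodes in $S$ contribute at least 0, and at least $ws_K$ if $B\cap S\not\subseteq\tilde B$. Therefore
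$$Z\ge w\phi(G_0)\,1_{\{B\not\subseteq\tilde B\}}\quad\text{on }\mathcal G.$$
Off $\mathcal G$ we have $Z\ge-s_1w|\tilde B|$. Since $\mathbb EZ\le0$ by (3),
$$w\phi(G_0)\,\pi(\mathcal G,\,B\not\subseteq\tilde B)\le s_1\mathbb E\big[w|\tilde B|;\mathcal G^c\big]\le s_1(Y+1)(\eta+\eta_*).$$
The last step uses (c) when $\tilde B$ is typical. When it is not, we use Cauchy–Schwarz and $\mathbb E(w|\tilde B|)^2\le y^2+wy$.

Finally, $w\phi(G_0)\ge w^2/(e^2T_K)$ and $Y=O(\ln(1/w))$. So the event $\mathcal G\cap\{B\subseteq\tilde B\}$ has probability at least $1-w^{-3}(\eta+\eta_*)$. It implies all three conclusions. ∎

### B. Reducing the congestion

The inequalities (1) guarantee that Lemma 4 makes progress at every level.

*Lemma 5:* For every $0<\beta<s_K$ there is a prefix $S$ with
$$e_\beta(S)\le C-\beta M,\qquad y(\beta,S)\le(1-\varepsilon)M+\Gamma(\beta)+2w.$$

*Proof:* See Appendix B. ∎

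*Proof of Theorem 2:* Put
$$G_{l+1}=\max\{G_l-\varepsilon M/2,\ x_K\},\qquad\eta_l=\pi\big(w(|B|-n_*)>G_l\big).$$
Then $\eta_l=\pi(\beta(B)<\phi(G_l))$. Note also that $wn_*\ge M-Kw$.

*Step 1: an initial bound.* Take $\beta=0$. Let $S$ omit the $\lceil\ln(1/w)/w\rceil$ heaviest nodes, or be empty if there are fewer nodes than that. By (1) and Lemma 1(4), $e_0(S)\le C+w/\sigma$. By (2),
$$y(0,S)\le X+\ln(1/w)+w\le M+G_0-1+w.$$
Lemma 4 applies with $\eta=0$ and gives $\eta_0\le w^{-3}\eta_*$.

*Step 2: descent.* If $G_l>x_K$, take $\beta=\phi(G_l)$ and the prefix from Lemma 5. On the event of Lemma 4,
$$w(|B|-n_*)\le G_l-\tfrac34\varepsilon M+(K+2)w\le G_{l+1}.$$
Hence $\eta_{l+1}\le w^{-3}(\eta_l+\eta_*)$. We reach $G_l=x_K$ after $O(w^{-1/4}\ln(1/w))$ steps.

*Step 3: all targets are met.* Apply Lemma 4 once more with $\beta=s_K$ and $S=\mathcal N$, as (2) permits. Let $\mathcal A$ be the event that $r_i\ge wv_i$ for all $i\in B$. By (P2) with $D=B$,
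$$\eta:=\pi(\mathcal A^c)\le\exp\big(O(w^{-1/4}\ln^2(1/w))\big)\,\eta_*\le\exp(-w^{-1/3}).$$

*Step 4: positive recurrence.* Now $\rho_i=(1-\varepsilon)\lambda_i/(wv_i)\le1-\varepsilon$ and $\sum_i\rho_i\le X/w$. For an integer $b\ge0$, the process $(Q_i-b)^+$ starts at zero and is nonnegative, so its mean drift is nonnegative. This gives
$$\pi(Q_i>b,\mathcal A)\le\rho_i\,\pi(Q_i\ge b)\le\rho_i\big(\pi(Q_i>b-1,\mathcal A)+\eta\big).$$
Iterating yields $\pi(Q_i>b,\mathcal A)\le\rho_i((1-\varepsilon)^b+\eta/\varepsilon)$. Therefore
$$\pi\big(\max_iQ_i>b\big)\le\eta+\frac Xw\Big((1-\varepsilon)^b+\frac\eta\varepsilon\Big)\le\frac12$$
for a large $b$ that does not depend on $H$. The chain is irreducible. Over every horizon, its expected fraction of time in a fixed finite set is at least $1/2$. It is therefore positive recurrent. ∎

## V. Equal Arrival Rates

### A. The optimal throughput

Let $A=Nw$ be the total mass. When every node is backlogged, no assignment has throughput above
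$$F(A)=\max\Big\{\sum_kg_k\phi_k(g_k):g_k\ge0,\ \sum_kg_k=A\Big\}.$$
Put $X'=x_K+C/s_K\ge X$ and define
$$\Theta(A)=\begin{cases}F(A),&A\le X,\\ C+c_K,&X\le A\le X',\\ C+x\phi(x),\ \text{ where }x+C/\phi(x)=A,&A\ge X'.\end{cases}$$
The middle range is a single point when the channels are identical.

*Corollary 1:* With equal arrival rates, the supremum of the stabilizable total rates is $\Theta(Nw)+O(w^{1/4})$ as $w\to0$, uniformly in $N$. Moreover, $\Theta(A)>F(A)$ for all $A>X$.

*Proof:* Suppose that $A\le X$. Each $x\phi_k(x)$ increases on $[0,x_k]$, so the total service rate is at most $F(A)$ even when some nodes are empty. Conversely, round a maximizer to integer occupancies that sum to $N$, and time-share uniformly over all placements of the nodes. Every backlogged node then gets rate at least $(F(A)-O(w))/N$. Any smaller arrival rate is stable, by comparison with an $M/M/1$ queue.

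Suppose that $A>X$, and let $a=\Theta(A)/A$. We claim that
$$a(A-u)\le C+h(u)\quad\text{for all }u\ge0,$$
with equality at some $u^*\in[0,A)$. If $A\le X'$, this follows from $a\ge s_K$ and $h(u)\ge c_K-s_Ku$, with $u^*=0$. If $A>X'$, then $a=\phi(x)<s_K$, and the claim is Lemma 1(3), with $u^*>0$.

The vector with all entries $wa$ thus satisfies (1). It is diffuse by Remark 1, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $j=\lfloor u^*/w\rfloor$. A stabilizable common rate $wa'$ satisfies $a'(A-u^*)\le C+h(u^*)+ws_K$, and hence $a'\le a(1+ws_K/C)$.

For $X<A\le X'$, we have $F(A)<\Theta(A)$ because the channels cannot all be at their peaks. For $A>X'$, let $(g_k)$ attain $F(A)$ and put $u_k=u^*g_k/A$. Then
$$\Big(1-\frac{u^*}A\Big)F(A)\le\sum_{k:g_k>0}h_k(u_k)<C+h(u^*)=\Big(1-\frac{u^*}A\Big)\Theta(A).$$
If two channels are occupied, the strict inequality comes from Lemma 1(2). If only one is, it comes from the omitted positive terms. ∎

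*Remark 2:* A simpler limit holds without large windows. Let the $\mu_k$ be any fixed positive nonincreasing functions with $n\mu_k(n)\to0$, and let $\hat c_k=\max_nn\mu_k(n)$. As $N\to\infty$ with equal arrival rates, the optimal throughput tends to $\sum_k\hat c_k-\min_k\hat c_k$. For the upper bound, repeat the proof of Theorem 1 with $j=\lfloor\sqrt N\rfloor$, noting that some channel has at least $j/K$ contenders. For the lower bound, time-share the peak occupancies of the best $K-1$ channels uniformly among the nodes.

### B. Load balancing and MaxWeight

*Definition 5:* A policy is *equalizing* if, whenever all queues are nonempty, $Q_i>Q_j$ implies $r_i\ge r_j$.

Load balancing by uniform time-sharing over the channels is equalizing, since all rates are equal in saturation. So is MaxWeight, which maximizes $\sum_iQ_ir_i$, because exchanging the channels of two backlogged nodes exchanges their rates.

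*Proposition 1:* Suppose that an equalizing policy has total service rate at most $\bar F$ whenever all queues are nonempty. Then it does not stabilize equal arrival rates whose total exceeds $\bar F$. One may always take $\bar F=F(Nw)$.

*Proof:* Let $\bar Q$ be the average queue length and $U=\sum_i(Q_i-\bar Q)^2$. While all queues are nonempty, $\bar Q$ has drift at least some $\delta>0$. In the same states,
$$\sum_i(Q_i-\bar Q)r_i=\frac1{2N}\sum_{i,j}(Q_i-Q_j)(r_i-r_j)\ge0.$$
Since the arrival rates are equal, the drift of $U$ is then at most a constant $d$.

By concavity of the square root, $Z=\bar Q-\sqrt{b^2+U}$ has drift at least $\delta-d/(2b)$ in these states, which is positive for large $b$. It has bounded jumps, and $Z\le\min_iQ_i$. For small $\alpha,\gamma>0$, the process $e^{\gamma t-\alpha Z}$ is therefore a supermartingale until $Z\le0$. A state with large $Z$ is reached with positive probability. As in the proof of Theorem 1, $Z$ then diverges with positive probability. ∎

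Thus, if $w\to0$ and $Nw\to A>X$, every equalizing policy loses a positive fraction of the optimal throughput. This is consistent with [1], whose optimality theorem concerns a restricted class of policies and a model linearized for small attempt rates.

## VI. Discussion: Slotted Aloha

Assumption (A3) replaces the service process by an exponential one. For slotted Aloha on $K$ identical channels, this approximation can be removed.

In each slot the policy assigns channels, and each backlogged node attempts independently with probability $p$. An attempt succeeds if it is the only one on its channel. Independent Bernoulli arrivals then occur. A node among $n$ contenders succeeds with probability $p(1-p)^{n-1}=\kappa we^{-nw}$. We therefore write the arrival and success probabilities as $\kappa\lambda_i\in(0,1)$ and $\kappa r_i$.

*Theorem 3:* Theorems 1 and 2, Corollary 1 and Proposition 1 hold for this system, with $\sigma=T_1=\dots=T_K=1$.

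*Proof:* See Appendix C. ∎

Here $x_k=1$ and $c_k=1/e$, so the limiting optimal throughput for equal rates is
$$\Theta(A)=\begin{cases}Ae^{-A/K},&A\le K,\\ Ae^{-x},\ \text{ where }x+(K-1)e^{x-1}=A,&A\ge K.\end{cases}$$
Uniformly random channel choice has limiting saturation throughput $Ae^{-A/K}$. It is therefore asymptotically optimal exactly when $A\le K$. Table I compares the optimum with the upper bounds of Proposition 1.

| $A$ | 2 | 3 | 4 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Uniform channel choice | 0.736 | 0.669 | 0.541 | 0.299 | 0.067 | 0 |
| Bound $F(A)$ for MaxWeight | 0.736 | 0.669 | 0.541 | 0.403 | 0.369 | 0.368 |
| Optimum $\Theta(A)$ | 0.736 | 0.709 | 0.666 | 0.598 | 0.522 | 0.368 |

TABLE I. Limiting total throughput of two Aloha channels with equal arrival rates, evaluated from the formulas above.

For $A>K$, the balanced mean-field equations have a solution with all utilizations below one at every total rate below $K/e$. Since $\Theta(A)<K/e$, such a solution does not imply that any policy can stabilize the queues.

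## VII. Conclusion

For large windows and diffuse loads, the inequalities (1) describe the stability region over all switching policies up to a vanishing factor, with symmetric or asymmetric channels. A policy that attains them favors the light queues and concentrates the excess contention on the slowest channel.

Three questions remain open. The first is the region for loads that are not diffuse, which require some channel to run below its peak occupancy. The second is the exact optimum for small windows or several backoff stages; our threshold $w_0$ is not optimized, and Theorem 2 makes no claim about standard window sizes. The third is whether a distributed rule that switches only after its own attempts can attain (1).

## Appendix A: Proof of Lemma 1

Let $\theta_k=1-\sigma/T_k\in[0,1)$. Direct differentiation gives $-\phi_k/\phi_k'=1-\theta_ke^{-x}$. Hence
$$\frac{d}{dx}(x-u)\phi_k(x)=|\phi_k'(x)|\,\big(u-(x-1+\theta_ke^{-x})\big).$$
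The function $x-1+\theta_ke^{-x}$ is negative at 0 and increases strictly to infinity. So the maximizer is unique, and $\xi_k$ is an increasing bijection from $[0,\infty)$ to $[x_k,\infty)$. Also $x_k=1-\theta_ke^{-x_k}\in(0,1]$. The envelope formula $h_k'(u)=-\phi_k(\xi_k(u))$ shows that $h_k$ is decreasing and strictly convex.

We next show that $\phi_k(\xi_k(u))$ is nonincreasing in $k$. With $\omega=e^{\xi_k(u)}>1$, the optimality condition and the definition of $\phi_k$ give
$$\frac\sigma{T_k}=g(\omega):=1-(1+u)\omega+\omega\ln\omega,\qquad\frac1{\phi_k(\xi_k(u))}=\sigma\Big(1+\frac{\omega-1}{g(\omega)}\Big).$$
Since $g$ is strictly convex and $g(1)\le0$, the ratio $g(\omega)/(\omega-1)$ increases on $\omega>1$. In particular, $g$ increases wherever it is positive on that range. A larger $T_k$ therefore gives a smaller $\omega$, a smaller ratio, and a smaller $\phi_k(\xi_k(u))$. The case $u=0$ completes (1).

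Integrating in $u$ gives $c_k-h_k(u)\ge c_K-h(u)$. The right side is strictly concave and vanishes at 0, so it is subadditive, and strictly so on positive arguments. Summing over $k$ gives (2).

The minimum in (3) is attained where $\xi_K(u)=\Gamma(\beta)$. Its value is $(\Gamma(\beta)-u)\beta+\beta u=\beta\Gamma(\beta)$. Moreover,
$$-\beta\Gamma'(\beta)=1-\theta_Ke^{-\Gamma(\beta)}\ge1-\theta_Ke^{-x_K}=x_K.$$
Finally, (4) follows from $\sigma e^x\le1/\phi(x)\le T_Ke^x$. ∎

## Appendix B: Proof of Lemma 5

We first put (1) in dual form. Let $u$ attain the minimum in Lemma 1(3), and let $j=\lceil u/w\rceil$. In the sum below, bound the terms of the heaviest $\min\{j,N\}$ nodes by $w\beta$, and apply (1) to the others. This gives
$$\sum_i\min\{\lambda_i,w\beta\}\le(u+w)\beta+C+h(u)=C+\beta(\Gamma(\beta)+w).\tag{4}$$

To allow fractional prefixes, represent node $i$ by the interval $((i-1)w,iw]$. On it set $a=\lambda_i/w$ and $v=v_i$. Then $a$ is positive and nondecreasing on $(0,A]$, where $A=Nw$, and $a\le v$. Define
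$$\ell(\zeta)=\int_0^\zeta\frac av-M,\qquad E_\beta(\zeta)=\int_0^\zeta a-C-\beta\ell(\zeta).$$
For a prefix $S$, the condition $e_\beta(S)\le C-\beta M$ reads $E_\beta(w|S|)\le0$. By (2), $\ell\le x_K$, and $E_{s_K}$ is nondecreasing and nonpositive on $[0,A]$.

For $0<\beta<s_K$, the function $E_\beta$ is negative at 0 and has positive slope $a(1-\beta/v)$. Let $\zeta=\zeta(\beta)$ be the largest point of $[0,A]$ with $E_\beta(\zeta)\le0$. It has three properties.

- It is locally Lipschitz in $\beta$, because the slope is locally bounded away from zero.
- It is nondecreasing in $\beta$, because $E_\beta$ is affine in $\beta$ and $E_{s_K}\le0$.
- If $\zeta<A$, then $E_\beta(\zeta)=0$. Hence $(s_K-\beta)\ell(\zeta)=-E_{s_K}(\zeta)\ge0$, and so $\ell(\zeta)\ge0$.

We claim that
$$\psi(\beta):=\ell(\zeta)+\int_\zeta^A\min\Big\{1,\frac a\beta\Big\}-\Gamma(\beta)\le w.\tag{5}$$
If $\zeta=A$, then $\psi(\beta)\le x_K-\Gamma(\beta)\le0$. If $\zeta<A$ and $a(\zeta)\le\beta$, then $E_\beta(\zeta)=0$ gives
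$$\beta(\psi(\beta)+\Gamma(\beta))=\int_0^A\min\{a,\beta\}-C,$$
and (5) follows from (4).

Suppose now that $\psi(\beta_0)>w$. Let $[\beta_0,\beta_1)$ be the longest interval starting at $\beta_0$ on which $\psi>w$. On this interval $\zeta<A$ and $a(\zeta)>\beta$, so
$$\psi=\ell(\zeta)+A-\zeta-\Gamma(\beta).$$
For almost every $\beta$ in it, either $\zeta'=0$ or $\zeta$ is not a multiple of $w$. In the first case $\psi'=-\Gamma'>0$. In the second, differentiating $E_\beta(\zeta)=0$ gives $a(1-\beta/v)\zeta'=\ell(\zeta)$. By Lemma 1(3),
$$\psi'=-\frac{\ell(\zeta)}a\cdot\frac{1-a/v}{1-\beta/v}-\Gamma'(\beta)\ge-\frac{x_K}\beta-\Gamma'(\beta)\ge0.$$
Thus $\psi$ is nondecreasing on the interval. By continuity $\beta_1=s_K$, and $\psi$ has a limit greater than $w$ there.

On the other hand, as $\beta\uparrow s_K$ the point $\zeta$ tends to some $\zeta^*$ with $E_{s_K}(\zeta^*)=0$. Since $E_{s_K}$ is nondecreasing and nonpositive, $v=s_K$ on $(\zeta^*,A]$. There $\min\{1,a/s_K\}=a/v$, so the limit of $\psi$ is $\ell(A)-x_K\le0$. This contradiction proves (5).

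It follows that
$$(1-\varepsilon)\int_0^\zeta\frac av+\int_\zeta^A\min\Big\{1,\frac a\beta\Big\}\le(1-\varepsilon)M+\Gamma(\beta)+w.$$
For $\zeta<A$ this uses (5) and $\ell(\zeta)\ge0$. For $\zeta=A$ it uses $\ell(A)\le x_K\le\Gamma(\beta)$.

Round $\zeta$ down to a multiple of $w$, and let $S$ be the corresponding prefix. Rounding preserves $E_\beta\le0$ and increases the left side by at most $w$. The resulting left side is at least $y(\beta,S)$. ∎

## Appendix C: Proof of Theorem 3

One-slot increments are bounded, so the exponential supermartingales in Theorem 1 and Proposition 1 carry over for small $\alpha$. The required starting states are reached with positive probability through a run of slots without attempts. Step 4 of Theorem 2 also carries over, because the drift of $(Q_i-b)^+$ is at most
$$\kappa\big((1-\varepsilon)\lambda_i1_{\{Q_i\ge b\}}-r_i1_{\{Q_i>b\}}\big).$$
In Corollary 1, the $M/M/1$ comparison is replaced by its discrete-time counterpart. Only Lemma 3 needs a new argument.

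Let $I_i$ indicate a success of node $i$ in the current slot. We construct a service token $\tilde I_i\in\{0,1\}$ using a private coin. If $r_i>\nu_i$, thin $I_i$. Otherwise add extra ones to it. This can be done so that $\tilde I_i$ is nondecreasing in $I_i$ and, given the past,
$$\Pr(\tilde I_i=1)=\kappa\nu_i,\qquad\Pr(I_i=\tilde I_i=1)=\kappa\min\{r_i,\nu_i\}.$$
For $\rho_i<1$, let $\tilde Q_i$ be served by these tokens and receive the same arrivals as $Q_i$. Each $\tilde Q_i$ is a Markov chain with a monotone kernel $\mathsf P_i$, and its stationary probability of being nonempty is $\rho_i$. Start these chains independently in stationarity. The drift bound for $\Delta_i$ is unchanged up to the factor $\kappa$, so (3) holds.

The comparison queues are no longer independent, but they are negatively correlated. On identical channels, lightest-first is deterministic. Given the past, different channels are therefore independent, and each has at most one success. For $d_i\in[0,1]$, the nodes of one channel satisfy, conditionally on the past,
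$$\mathbb E\prod_i(1-d_iI_i)=1-\sum_id_i\kappa r_i\le\prod_i(1-d_i\kappa r_i).$$
So the conditional mean of a product of nonnegative nonincreasing functions of the individual $I_i$ is at most the product of their means.

Let the $f_i$ be bounded, nonnegative and nondecreasing. Averaging over the private coins and the arrivals, we obtain
$$\mathbb E\Big[\prod_if_i(\tilde Q_i(t+1))\,\Big|\,\text{past}\Big]\le\prod_i(\mathsf P_if_i)(\tilde Q_i(t)).$$
The functions $\mathsf P_if_i$ are again bounded, nonnegative and nondecreasing. Induction back to time zero gives
$$\pi(J\subseteq\tilde B)\le\prod_{i\in J}\rho_i\qquad\text{for every }J\subseteq\mathcal N.$$

Consider any nonnegative linear combination of the indicators $1_{\{i\in\tilde B\}}$. Expanding products, as in [13], shows that its second moment and its moment generating function at positive arguments are at most their values under independence. Lemma 4 uses independence only through these two bounds. It therefore remains valid, and so does the proof of Theorem 2. ∎
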